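# How Fast Can Scaling Undo AI-Induced Data Pollution? Minimax Limits for Binary Prediction under Endogenous Adoption

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model writes part of the evidence from which its successors learn. We determine what any learner can guarantee in this loop as the amount of evidence per generation grows. We study binary prediction for VC classes with a known request distribution. Human answers are noisy, evidence carries no source tags, and adoption is unknown within a given range, varies across questions, and responds to the deployed model.

There is an explicit critical curation rate that does not depend on scale. Above it, if old models retire after a bounded time, the unpolluted learning rate is attainable up to a logarithm and a bounded delay. Below it, for classes of infinite star number, we characterize the non-increasing worst-case error guarantees that start below a small constant. The characterization holds on every non-decreasing scale path and is tight up to a logarithmic factor for each class. For these classes, no summable guarantee is attainable however fast scale grows. With bounded model lifetimes, scale $t^\rho$ in generation $t$ gives error exponent exactly $\min\{1,(1+\rho)/2\}$ in place of $1+\rho$. If old models never retire, the scale at the first accurate release sets a permanent error floor. Classes of finite star number escape these barriers.

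## 1 Introduction

Model-assisted writing enters the corpora on which later models are trained (Shumailov et al., 2024). One may hope that the resulting damage is temporary. Later learners will have more data and more compute, some evidence will still be produced independently, and some errors will be repaired.

Anonymous (2027) examines this hope in a planar dynamical model of adoption and evidence dilution. That model has a critical curation rate at each scale, and it has trajectories on which an early increase in scale leads to clean evidence while a late increase does not. Learning is represented there by a postulated function from scale and dilution to quality, and scale is assumed to remain too small to overcome fully diluted evidence. The analysis therefore leaves open whether a better algorithm, or enough additional scale, would remove the difficulty.

We ask: *For a given path of scale, what is the best that any learner can guarantee, and how does this depend on curation?*

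**Related work.** Learning theory has mostly been reassuring about this loop. With noiseless human labels, every VC class is learnable at any fixed synthetic share below one (Amin et al., 2026). When synthetic labels copy the previous classifier, even the clean rate is attainable (Wang & Zhang, 2026). In these results the synthetic share is the same for all inputs. We add two features emphasized by Anonymous (2027), imperfect human production and adoption that responds to model quality, and we let that response differ across questions. Appendix A compares the results and credits the techniques that we borrow.

**Our contributions.** We study binary questions with a known request distribution and untagged evidence. Scale is the number $n_t$ of evidence units in generation $t$, and the learner has unlimited capacity, computation, and memory. Guarantees are worst-case over the distribution, the truth, and adoption within a known range (Section 2).

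We first identify a critical curation rate $\mu_c$. Above it, if each model stays in use for a bounded number $L$ of generations, the usual rate of learning survives up to a logarithm and a delay (Theorem 1).

Below $\mu_c$, the evidence about a question that a model answers confidently can have the same distribution whether the answer is right or wrong. Our main result describes what can then be achieved (Theorems 2 and 3). For a fixed VC class of infinite star number, non-increasing error guarantees $\varepsilon_1,\varepsilon_2,\dots$ with $\varepsilon_1$ small are attainable, up to constant and logarithmic factors, exactly when

$$n_0\varepsilon_t+\sum_{1\le s<t}\varepsilon_s\min\{1/L,\ n_s\varepsilon_t\}\ \gtrsim\ 1\qquad\text{for all }t.$$

Generation $s$ thus contributes at most $\varepsilon_s/L$ to later progress, whatever its scale. The more accurate a deployed model must be, the less can be learned while it is in use. This yields a saturating scaling law (Corollary 1) and a timing effect that holds for all learners (Corollary 2).

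Finally, we locate the cause. The barrier disappears for classes of finite star number (Theorem 4). It also disappears if only the latest model is used and adoption is constant in time (Proposition 1).

## 2 Model

The model is statistical. It is patterned on the experiment of Anonymous (2027), which has a fixed world, a fixed request distribution, substitution of model output for independent production, and audit-and-repair.

**World and quality.** Let $\mathcal X$ be a countable set of questions and $D$ a request distribution on it. The truth $h^\dagger$ belongs to a class $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ of VC dimension $d$, with $1\le d<\infty$. A *model* is a function $g:\mathcal X\to[-1,1]$, which answers $x$ with a random sign of mean $g(x)$. Its quality at $x$ is $(1+g(x)h^\dagger(x))/2$, and its error is

$$\operatorname{err}(g)=\mathbb E_{X\sim D}\,\frac{1-g(X)h^\dagger(X)}2 .$$

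**Scale.** Generation $t=0,1,\dots$ produces $n_t$ evidence units $(X,Y)$. The *scale path* $(n_t)$ is any non-decreasing sequence of positive integers. Put $N_t=n_0+\dots+n_t$, and $n_t=N_t=n_0$ for $t<0$.

Before each generation $t\ge1$, the learner deploys a model $g_t$. It may be any randomized function of the earlier units, their dates, and the earlier models. Our lower bounds therefore also cover learners that have limited capacity, filter their data, or restart from a fixed checkpoint.

**Substitution and curation.** Each unit starts with an independent question $X\sim D$. With probability $u_t(X)$, the answer comes from a model in use and has mean $b_t(X)$. Otherwise it comes from a human, who is correct with probability $q\in(1/2,1)$. The unit is then audited with probability $\mu\in[0,1)$, in which case its answer is set to the truth. Neither the source nor the audit is recorded. With $\gamma=2q-1$,

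$$\mathbb E[Y\mid X=x,\text{ past}]=\mu h^\dagger(x)+(1-\mu)\big[(1-u_t(x))\gamma h^\dagger(x)+u_t(x)b_t(x)\big].\tag{1}$$

Generation $0$ precedes deployment, so $u_0\equiv0$.

**Adoption.** Models have a lifetime $L\in\{1,2,\dots,\infty\}$, and we set $1/\infty=0$. The models *in use* in generation $t$ are the $g_s$ with $s\ge1$ and $t-L<s\le t$.

**Assumption 1 (Bounded adoption).** *There are constants $0\le u_-\le u_+<1$ such that, for all $t\ge1$ and all $x$, we have $u_t(x)\in[u_-,u_+]$, and $b_t(x)$ is a convex combination of the values at $x$ of the models in use.*

An *adoption process* chooses $u_t$ and $b_t$ after $g_t$ is deployed, subject to Assumption 1. Its choices may depend on the truth and on the history. The learner knows $\mathcal H,D,q,\mu,u_\pm,L$ and the scale path, but not the adoption process.

**Achievable curves.** Fix $\delta\in(0,1/4]$. A *curve* is a sequence $(\varepsilon_t)_{t\ge1}$ in $(0,1]$. It is *achievable* if for every $D$ some learner satisfies

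$$\Pr\big(\operatorname{err}(g_t)\le\varepsilon_t\text{ for all }t\ge1\big)\ge1-\delta$$

for every $h^\dagger\in\mathcal H$ and every adoption process. We write

$$\Lambda(\varepsilon)=d\log(2/\varepsilon)+\log(1/\delta).$$

The constants $c\in(0,1)$ and $C\ge2$ below depend only on $q,\mu,u_-,u_+$. Every sufficient condition for achievability is required only at those $t$ for which $\varepsilon_t<1$.

**Rules with exceptions.** A *$k$-fold star of size $K$* consists of $K$ questions and a rule $h_0\in\mathcal H$ with the following property. For every set $S$ of at most $k$ of these questions, some $h\in\mathcal H$ differs from $h_0$ on $S$ and agrees with it on the rest of the $K$ questions. We say that $\mathcal H$ *has $k$-fold stars* if it has them of every size.

The *star number* $\mathfrak s$ is the supremum of the sizes of 1-fold stars (Hanneke & Yang, 2015). Thus $\mathcal H$ has 1-fold stars exactly when $\mathfrak s=\infty$.

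For example, a fixed rule with at most $d$ exceptions on an infinite domain has $d$-fold stars. Halfspaces in $\mathbb Q^p$, $p\ge2$, have $d=p+1$ and $\lfloor p/2\rfloor$-fold stars. To see this, take the points $(i,i^2,\dots,i^p)$ and the signs of the polynomials $\frac12-\prod_{j\in S}(i-j)^2$.

## 3 Theoretical Results

We first find the critical curation rate and then describe what scale can achieve below it. Complete proofs are in Appendix B.

**The critical curation rate.** Suppose that all models in use give the same definite answer to $x$. If that answer is right, a unit about $x$ contradicts it with probability at most

$$p_{\rm right}=(1-\mu)(1-u_-)(1-q).$$

If it is wrong, a unit contradicts it with probability at least

$$p_{\rm wrong}=\mu+(1-\mu)(1-u_+)q .$$

Define

$$\theta=(1-u_-)(1-q)-(1-u_+)q,\qquad \mu_c=\frac{\theta}{1+\theta}.\tag{2}$$

Then $\theta>-1$ and $p_{\rm wrong}-p_{\rm right}=(1+\theta)(\mu-\mu_c)$. If $\theta<0$, every curation rate is above $\mu_c$.

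**Theorem 1 (Above the critical curation rate).** *Let $\mu>\mu_c$ and $L<\infty$. Every non-increasing curve with $N_{t-2L+1}\,\varepsilon_t\ge C\Lambda(\varepsilon_t)$ for all $t$ is achievable.*

Up to the logarithm and the delay, this is the usual rate $d/N$ for unpolluted data. It does not require true evidence to be in the majority. For example, let $q=0.8$ and let adoption range over $[0,0.95]$. Then $\mu_c\approx0.14$, whereas $p_{\rm wrong}$ reaches $1/2$ only at $\mu\approx0.48$.

**The race between scale and pollution.** Below $\mu_c$, a wrong answer that is heavily used can look exactly like a right answer that is lightly used. This restricts every learner.

**Theorem 2 (A limit for all learners).** *Let $\mu<\mu_c$, and let $\mathcal H$ have $k$-fold stars. Every achievable curve satisfies, for all $1\le\tau\le t$,*

$$\frac{\varepsilon_t}{k}\Big(n_0+\sum_{1\le s<\tau}n_s\varepsilon_s\Big)+\frac1L\sum_{\tau\le s<t}\varepsilon_s+\varepsilon_\tau+\varepsilon_t\ \ge\ c.\tag{3}$$

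*The same holds if achievability is instead defined by $\mathbb E\operatorname{err}(g_t)\le\varepsilon_t$ for all $t$.*

The scales from generation $\tau$ onward do not appear in (3).

The adoption process used in the proof is simple. At each question, adoption is a fixed, continuous, non-decreasing function of the quality of the model being used, as in the equilibrium adoption law of Anonymous (2027). Only two such functions occur: one for ordinary questions and a higher one for exceptions to the rule. When several models are in use, users choose the one most confident in the rule.

The proof hides $k$ exceptions among many questions. An exception leaves a trace only if it is requested while every model in use hesitates on it. Hesitating on ordinary questions causes errors, so the curve itself limits how many questions can be examined.

Our main theorem shows that this is essentially the only restriction. For $v>0$, define

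$$F_t(v)=\frac{n_0\varepsilon_t}{v}+\sum_{s=1}^{t-1}\varepsilon_s\min\Big\{\frac1L,\ \frac{n_s\varepsilon_t}{v}\Big\}.\tag{4}$$

**Theorem 3 (Scaling law).** *Let $(\varepsilon_t)$ be a non-increasing curve.*

*(a) Suppose that $\mu<\mu_c$, that $\mathcal H$ has $k$-fold stars, and that $\varepsilon_1\le c/4$. If the curve is achievable, then $F_t(k)\ge c/2$ for all $t$.*

*(b) For any $\mu$, if $F_t(\Lambda(\varepsilon_t))\ge C$ for all $t$, then the curve is achievable.*

*(c) If $1\le k\le d$, $\varepsilon_1\le c/(2C)$, and $F_t(k)\ge c/2$ for all $t$, then the curve $\min\{1,(2C/c)\,\varepsilon_t\Lambda(\varepsilon_t)/k\}$ is achievable.*

Part (c) is the precise sense in which (a) and (b) match. For halfspaces and for rules with exceptions, $k$ is of order $d$. At fixed confidence the gap is then a factor $O(\log(1/\varepsilon_t))$, uniformly in the dimension, the lifetime, and the scale path.

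The learner in (b) answers at random on a small set of questions. It keeps that set fixed until the older models have retired, collects evidence there, and then moves the set along a fixed cycle through the questions. Questions too frequent to be treated in this way need no examination, because an accurate model must already answer them correctly.

**Saturation of scale.** Since each term of the sum in (4) is at most $\varepsilon_s/L$, additional scale eventually stops helping.

**Corollary 1 (Saturation).** *Let $\mu<\mu_c$ and $\mathfrak s=\infty$.*

1. *No summable curve is achievable on any scale path. If $L=\infty$, no curve tending to zero is achievable on any scale path.*
2. *If $L<\infty$, every non-increasing curve with $\sum_t\varepsilon_t=\infty$ is achievable on some scale path.*
3. *If $L<\infty$ and $n_t=\lceil(t+1)^\rho\rceil$ with $\rho\ge0$, then*
$$\sup\{\alpha:\text{ some achievable curve is }O(t^{-\alpha})\}=\min\Big\{1,\frac{1+\rho}2\Big\}.$$

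Above $\mu_c$, Theorem 1 gives every exponent below $1+\rho$. Below $\mu_c$, faster than linear growth of scale does not improve the exponent. If scale doubles in every generation, the guarantee falls geometrically above $\mu_c$ and cannot be $O(t^{-1.01})$ below it.

**The timing of scaling.** We next compare reaching a high scale before the first release with reaching it afterwards.

**Corollary 2 (Timing).** *Let $\mu<\mu_c$, and let $\mathcal H$ have $k$-fold stars. Let $0<\varepsilon_{\rm high}\le\varepsilon_{\rm low}\le c/8$, and let $n_{\rm low}\le n_{\rm high}$ satisfy*

$$n_{\rm low}\varepsilon_{\rm low}\ge C\Lambda(\varepsilon_{\rm low}),\qquad n_{\rm high}\varepsilon_{\rm high}\ge C\Lambda(\varepsilon_{\rm high}).$$

1. *If $n_0=n_{\rm high}$, the constant curve $\varepsilon_{\rm high}$ is achievable.*
2. *If $n_0=n_{\rm low}$, then whatever the later scales, every achievable curve bounded by $\varepsilon_{\rm low}$ satisfies*
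$$\varepsilon_t\ge\frac{ck}{2n_{\rm low}}\qquad\text{for all }t\le\frac{cL}{4\varepsilon_{\rm low}}.$$
*If $L=\infty$, this holds for all $t$.*
3. *Let $L<\infty$, $n_0=n_{\rm low}$, and $n_t=n_{\rm high}$ for $t\ge1$. The curve equal to $\varepsilon_{\rm low}$ for $t\le\lceil CL/\varepsilon_{\rm low}\rceil$, and to $\varepsilon_{\rm high}$ afterwards, is achievable.*

Consider a developer who releases at error $\varepsilon_{\rm low}$ and never allows a worse model. Before later scale can push the guarantee below order $k/n_{\rm low}$, the developer must wait $\Theta(L/\varepsilon_{\rm low})$ generations. A more accurate first release makes this wait longer.

**When the barrier disappears.** The lower bound uses a rule that must be applied to questions that have not been individually checked. This is the only feature of the class that it needs, and it is necessary.

**Theorem 4 (The role of the star number).** *If $\mathfrak s<\infty$, then for any $\mu$ and $L$, every non-increasing curve with $N_{t-1}\varepsilon_t\ge C\mathfrak s\,\Lambda(\varepsilon_t/\mathfrak s)$ for all $t$ is achievable. Consequently, for $\mu<\mu_c$, some summable curve is achievable on some scale path if and only if $\mathfrak s<\infty$.*

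When only the latest model is used, the barrier also requires adoption that changes over time. Unknown and uneven adoption is not enough.

**Proposition 1 (Static adoption).** *Let $L=1$, and allow only adoption processes with $u_t(x)=u(x)$ for all $t\ge1$, where $u$ is unknown. For any $\mu$, every non-increasing curve with $n_{t-3}\,\varepsilon_t^3\ge C\Lambda(\varepsilon_t)$ for all $t$ is achievable.*

Under static adoption, exponential scaling therefore gives exponentially decreasing error even without curation.

## 4 Conclusion, Limitations, and Future Work

In our model with bounded model lifetimes, curation decides whether scale keeps its usual value. Above an explicit threshold it does. Below the threshold, for classes of infinite star number, progress is limited by how much error the deployed models are allowed to make. This limit comes from the evidence itself, so no learning algorithm avoids it.

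The results are worst-case statements and do not predict the behavior of any deployed system. The regime $\mu<\mu_c$ is nonempty only when $(1-u_+)/(1-u_-)<(1-q)/q$, so adoption must be able to differ widely across questions. The lower bound assumes binary answers and no provenance information. The upper bounds use the request distribution and are not computationally efficient.

We have not settled the case $\mu=\mu_c$, the case $L=\infty$ with $\mu>\mu_c$, or the logarithmic gap in Theorem 3. It would also be useful to study larger answer spaces, where a model might mark its own output at little cost in accuracy.

## References

K. Amin, A. Bie, W. Kong, U. Syed, and S. Vassilvitskii. Learning from synthetic data: Limitations of ERM. *ALT*, 2026. arXiv:2601.15468.

Anonymous. Can scaling undo AI-induced data pollution? Under review at *ICLR*, 2027.

D. Dmitriev, H. E. Franck, C. Heinzler, and A. Sanyal. Learning in an echo chamber: Online learning with replay adversary. arXiv:2509.25135, 2025.

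R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 11, 2010.

C. Gentile and D. P. Helmbold. Improved lower bounds for learning from noisy examples: An information-theoretic approach. *COLT*, 1998.

M. Gerstgrasser et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. *CoLM*, 2024.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

M. Hardt. Retraining seeks stable signals. arXiv:2607.15623, 2026.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69, 1995.

D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. *Information and Computation*, 161, 2000.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34, 2006.

N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.

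I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature*, 631, 2024.

L. Smith and P. Sørensen. Pathological outcomes of observational learning. *Econometrica*, 68, 2000.

K. Wang, H. Niu, and D. Li. Can generative artificial intelligence survive data contamination? Theoretical guarantees under contaminated recursive training. arXiv:2602.16065, 2026.

S. Wang and X. Zhang. When does self-consuming training match the clean PAC rate? arXiv:2612.20411, 2026.

## A Detailed Relation to Prior Work

**Scale, adoption, and curation.** The question, the idea of a critical curation rate, and the comparison of early with late scaling come from Anonymous (2027). Our theorems concern a different model. In their canonical system the critical rate decreases with scale, and sufficient scale removes all degradation. Our threshold is independent of scale, and our timing result allows arbitrary later scales and arbitrary learners.

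**Recursive training.** Retained or fresh real data can stabilize recursive training (Gerstgrasser et al., 2024; Wang, Niu & Li, 2026; Hardt, 2026). The closest results are those of Amin et al. (2026) and Wang & Zhang (2026). The latter give matching sample bounds that protect all later releases. They also exhibit error floors when synthetic labels are noisy and the genuine share vanishes. Their genuine labels are noiseless, and they note that noise would invalidate their certificate of a mistake. In our setting the human share is always at least $1-u_+>0$, and the amount of human evidence may grow arbitrarily fast.

**Feedback that hides errors.** The replay adversary of Dmitriev et al. (2025) may return the prediction of any earlier model. It can trap a learner permanently at a point where both labels have been predicted. Our case $L=\infty$ is a noisy relative of that setting, with bounded replay and audits. Paying for information with errors is the principle of apple tasting (Helmbold et al., 2000), and the exponent $(1+\rho)/2$ reflects its square-root trade-off. The cap at exponent $1$ has another cause: one model serves a whole generation, so many requests for the same question count as one examination. Behavior that makes observations uninformative also underlies confounded learning (Smith & Sørensen, 2000).

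**Techniques.** We use the following known ideas.

- Lemma 1 is a martingale form of the standard bounded-noise argument (Massart & Nédélec, 2006).
- Theorem 1 subtracts a background disagreement rate, as do Natarajan et al. (2013) and Wang & Zhang (2026).
- Hiding one point in each of several groups is the construction that Wang & Zhang (2026) adapt from Gentile & Helmbold (1998).
- Amin et al. (2026) obtain unbiased evidence by occasionally deploying a fully random classifier. We use a moving set of random answers so that every model stays accurate.
- Theorem 4 uses disagreement-based abstention (El-Yaniv & Wiener, 2010) and a bound of Hanneke & Yang (2015).
- Proposition 1 resembles the two-step identification of Hardt (2026).

## B Proofs for Section 3

### B.1 Preliminaries

Put $a=\mu+(1-\mu)(1-u_+)\gamma>0$. By (1),

$$h^\dagger(x)\,\mathbb E[Y\mid X=x,\text{ past}]\ge a\tag{5}$$

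in generation $0$, and also whenever all models in use vanish at $x$.

We use the packing bound of Haussler (1995). For any $D$ and $r\in(0,1]$, a subset of $\mathcal H$ with pairwise distances $D(h\ne h')>r$ has at most $e(d+1)(2e/r)^d$ elements. Fix a maximal such subset $\mathcal H_r$. Every member of $\mathcal H$ is within distance $r$ of some member of $\mathcal H_r$.

Consider a fixed finite list of evidence units $(X_i,Y_i)$, in order of arrival. Let $\mathcal F_{i-1}$ contain everything determined before unit $i$ is drawn, so that $X_i\sim D$ is independent of $\mathcal F_{i-1}$. A *score* $Z_i\in[-1,1]$ is a function of this past and of $(X_i,Y_i)$.

**Lemma 1.** *Let $A\subseteq\mathcal X$, $M>0$, and $\beta,\varepsilon,\delta'\in(0,1]$ be fixed. Suppose that almost surely, for all $x\in A$,*

$$\sum_ih^\dagger(x)\,\mathbb E[Z_i\mid\mathcal F_{i-1},X_i=x]\ge\beta M,\qquad\sum_i\mathbb E\big[|Z_i|\mid\mathcal F_{i-1},X_i=x\big]\le M.$$

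*Suppose also that, for a sufficiently large absolute constant $C_0$,*

$$M\ge\frac{C_0}{\beta^2\varepsilon}\Big(d\log\frac2{\beta\varepsilon}+\log\frac1{\delta'}\Big).$$

*Then with probability at least $1-\delta'$, every $h\in\mathcal H_{\beta\varepsilon/4}$ that maximizes $\sum_{i:X_i\in A}Z_ih(X_i)$ satisfies $D(A\cap\{h\ne h^\dagger\})\le\varepsilon$.*

*Proof.* Let $r=\beta\varepsilon/4$, and choose $h^\circ\in\mathcal H_r$ within distance $r$ of $h^\dagger$. Fix $h\in\mathcal H_r$ with $\eta:=D(A\cap\{h\ne h^\dagger\})>\varepsilon$. Put

$$V_i=\tfrac12Z_i\,(h^\circ(X_i)-h(X_i))\,\mathbf 1[X_i\in A],$$

and let $m_i=\mathbb E[V_i\mid\mathcal F_{i-1}]$ and $v_i=\mathbb E[V_i^2\mid\mathcal F_{i-1}]$.

Within $A$, the set where $h$ is wrong and $h^\circ$ is right has mass at least $\eta-r$. The set where the reverse holds has mass at most $r$. Hence, almost surely,

$$\sum_im_i\ge M\big(\beta(\eta-r)-r\big)\ge\frac{M\beta\eta}2,\qquad\sum_iv_i\le M(\eta+r)\le2M\eta .$$

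Let $\lambda=\beta/8$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, successive conditioning gives

$$\mathbb E\exp\sum_i\big(-\lambda V_i+\lambda m_i-\lambda^2v_i\big)\le1 .$$

By Markov's inequality, $\Pr(\sum_iV_i\le0)\le\exp(-M\beta^2\eta/32)$. If $h$ is a maximizer, then $\sum_iV_i\le0$. A union bound over $\mathcal H_r$ completes the proof. □

**Rounding and failure probabilities.** In every upper bound we first round each $\varepsilon_t$ down to a power of two. Since $\Lambda(\varepsilon/2)\le2\Lambda(\varepsilon)$, this changes only the constant $C$.

Each learner starts with target $1$ and invokes Lemma 1 only when its target drops to a new value $\varepsilon<1$. It then takes $\delta'=\delta\varepsilon$. These times are deterministic, and the failure probabilities sum to at most $\delta$. We argue on the event that no invocation fails.

### B.2 Proof of Theorem 1

Divide the generations $t\ge1$ into consecutive blocks of length $2L-1$. Throughout each block, deploy a single $\pm1$-valued model $g$. In the last $L$ generations of the block, every model in use equals $g$. Give each unit of those generations the score

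$$Z=g(X)\Big(\frac{p_{\rm right}+p_{\rm wrong}}2-\mathbf 1[Y\ne g(X)]\Big).$$

Whether $g(x)$ is right or wrong,

$$h^\dagger(x)\,\mathbb E[Z\mid X=x,\text{ past}]\ge\frac{p_{\rm wrong}-p_{\rm right}}2>0 .$$

Give the units of generation $0$ the score $Z=Y$.

The target for the block ending at generation $t$ is $\varepsilon_t$. When this block starts, generations $0,\dots,t-2L+1$ are complete. Since the scale path is non-decreasing, the number $M$ of scored units among them is at least $N_{t-2L+1}/2$.

If the target has dropped, apply Lemma 1 with $A=\mathcal X$, accuracy $\varepsilon_t$, and $\beta=\min\{a,(p_{\rm wrong}-p_{\rm right})/2\}$, and deploy the maximizer. Otherwise keep the previous model; the initial model is arbitrary. In either case the error is at most $\varepsilon_t$, which meets the guarantee throughout the block. □

### B.3 Proof of Theorem 2

**Step 1: an adoption response that hides errors.** Since $0\le\mu<\mu_c$, we have $\theta>0$ and hence $u_+>u_-$. Define

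$$R=\frac{2\mu}{1-\mu}+2\gamma(1-u_-),\qquad b^*=\frac R{u_+-u_-}-\gamma .$$

Since $R\ge2\gamma(u_+-u_-)$, we have $b^*\ge\gamma>0$. The inequality $b^*<1$ is equivalent to

$$\frac\mu{1-\mu}<q(u_+-u_-)-\gamma(1-u_-)=\theta,$$

which is the condition $\mu<\mu_c$. Put $c_0=(1-b^*)/2$ and $c=c_0/512$. Define

$$U(b)=\begin{cases}u_+,&b<b^*,\\ u_-+R/(b+\gamma),&b\ge b^*.\end{cases}$$

This function is continuous and non-increasing, with values in $[u_-,u_+]$. For $b\ge b^*$, substitution gives

$$-\mu+(1-\mu)\big[-(1-U(b))\gamma+U(b)b\big]=\mu+(1-\mu)\big[(1-u_-)\gamma+u_-b\big].\tag{6}$$

**Step 2: the instance.** Fix $1\le\tau\le t$. If $\varepsilon_t>1/64$, then (3) is immediate. Otherwise let $B=\lfloor1/(8\varepsilon_t)\rfloor$ and $K=kB$, so that

$$B\ge8,\qquad\varepsilon_t\le\frac1{8B},\qquad\frac1K\le\frac{16\varepsilon_t}k.\tag{7}$$

Let $D$ be uniform on a $k$-fold star of size $K$ with rule $h_0$, and fix a learner that achieves the curve for $D$. Split the $K$ questions into $k$ groups of size $B$. Independently choose one uniformly random *exception* in each group, and let $S$ be the set of exceptions. On the star, $h^\dagger$ differs from $h_0$ exactly on $S$.

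At each question $x$, users choose a model $g$ in use that maximizes $g(x)h_0(x)$. Call the maximum $b$. Adoption is $u_-$ if $x\notin S$ and $U(b)$ if $x\in S$. At an exception the chosen model has quality $(1-b)/2$, so adoption is non-decreasing in quality.

For $s\ge1$, let

$$Q_s=\{x\text{ in the star}:g_s(x)h_0(x)<b^*\},$$

and let $W_s$ be the intersection of the sets $Q_r$ over the models $g_r$ in use in generation $s$.

By (1), the two sides of (6) are the conditional means of $Yh_0(x)$ when $x$ is, and is not, an exception. Therefore, *if $x\notin W_s$, the conditional law of an answer to $x$ in generation $s$ does not depend on $S$.*

A model $g_s$ errs with probability at least $c_0$ at each point of $Q_s\setminus S$. Hence

$$|Q_s\setminus S|\le K\operatorname{err}(g_s)/c_0.\tag{8}$$

**Step 3: exceptions cannot be found early.** *Mark* a question when it is requested in generation $0$, or when it is requested in a generation $1\le s<t$ and belongs to $W_s$. After $g_t$ is deployed, also mark all of $Q_t$, in a fixed order. List the marked questions of each group in the order in which they were first marked.

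We claim that, for each group $j$ and each $r\ge0$, the exception of group $j$ is among the first $\lfloor r\rfloor$ entries of its list with probability at most $r/B$.

To prove this, realize the run using the learner's coins, the requested questions, and one uniform random variable per unit that determines the answer from its conditional mean. Take all of these independent of $S$. Use the same variables for a reference run in which group $j$ has no exception and the other groups are unchanged.

The marking rule does not refer to $S$. By Step 2 and induction over the units, the two runs have the same models, answers, and marks until the exception of group $j$ is first marked. If this happens, it happens at the same moment in both runs. The event in the claim is therefore the event that the exception is among the first $\lfloor r\rfloor$ entries of the reference list. That list is independent of the exception, which is uniform on $B$ points. This proves the claim.

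Call a group *early* if its exception is marked at a position at most $B/8+1$. By the claim and (7), the expected number of early groups is at most $k/4$.

Let $T$ be the number of marked questions outside $S$. A group whose exception is marked but which is not early contains more than $B/8$ such questions. Thus

$$\#\{\text{marked exceptions}\}\le\#\{\text{early groups}\}+8T/B.\tag{9}$$

**Step 4: many questions must be marked.** Let $G_s$ be the event that $\operatorname{err}(g_r)\le\varepsilon_r$ for all $r\le s$. For the version of the theorem in expectation, let $G_s$ be the sure event instead. In both cases the events decrease, $G_s$ is determined before the units of generation $s$ are drawn, and

$$\Pr(G_t)\ge3/4,\qquad\mathbb E[\mathbf 1_{G_s}\operatorname{err}(g_s)]\le\varepsilon_s .$$

An unmarked exception lies outside $Q_t$, so $g_t$ errs on it with probability at least $1/2$. By (9),

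$$\varepsilon_t\ge\frac1{2K}\Big(\frac{3k}4-\frac k4-\frac8B\,\mathbb E[\mathbf 1_{G_t}T]\Big)=\frac1{4B}-\frac4{BK}\,\mathbb E[\mathbf 1_{G_t}T].$$

Together with (7), this gives

$$\mathbb E[\mathbf 1_{G_t}T]\ge K/32.\tag{10}$$

**Step 5: few questions can be marked.** Generation $0$ contributes at most $n_0$ to $T$.

In a generation $1\le s<\tau$, each contribution requires a request in $Q_s\setminus S$. By (8) and $G_t\subseteq G_s$, this generation contributes at most $n_s\varepsilon_s/c_0$ to $\mathbb E[\mathbf 1_{G_t}T]$.

Now let $\tau\le s<t$ and $x\in W_s$. If $s<\tau+L$, then $g_\tau$ is in use, so $x\in Q_\tau$. Otherwise $x$ lies in at least $L$ of the sets $Q_\tau,\dots,Q_{t-1}$. These generations and the final marking therefore contribute to $T$ at most

$$|Q_\tau\setminus S|+\frac1L\sum_{\tau\le s<t}|Q_s\setminus S|+|Q_t\setminus S| .$$

Combining these bounds with (8) and (10), and using $c_0\le1$, we obtain

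$$\frac{c_0}{32}\le\frac1K\Big(n_0+\sum_{1\le s<\tau}n_s\varepsilon_s\Big)+\varepsilon_\tau+\frac1L\sum_{\tau\le s<t}\varepsilon_s+\varepsilon_t .$$

By (7), the right side is at most $16$ times the left side of (3). □

### B.4 Proof of Theorem 3

**Part (a).** Let $\tau$ be the least $s\in\{1,\dots,t\}$ with $n_s\varepsilon_t/k\ge1/L$, or $\tau=t$ if there is none. Since $(n_s)$ is non-decreasing, the left side of (3) equals $F_t(k)+\varepsilon_\tau+\varepsilon_t$. This is at most $F_t(k)+c/2$.

**Part (b).** Discard questions of mass zero. Put $\varepsilon_0=1$. Define $\chi(1)=1$ and $\chi(\varepsilon)=\varepsilon/4$ for $\varepsilon<1$.

The learner maintains a $\pm1$-valued classifier $\hat h_t$, starting from an arbitrary $\hat h_0$, and changes it only when $\varepsilon_t<\varepsilon_{t-1}$. We will maintain the invariant

$$\operatorname{err}(\hat h_t)\le\chi(\varepsilon_t).\tag{11}$$

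If $L=\infty$, the hypothesis reads $n_0\varepsilon_t\ge C\Lambda(\varepsilon_t)$. Lemma 1 applied to generation $0$ then gives (11), and we deploy $g_t=\hat h_t$. Assume from now on that $L<\infty$.

*The moving set.* Block $j\ge1$ consists of generations $2L(j-1)+1,\dots,2Lj$. Let $e_j=\varepsilon_{2Lj}$ for $j\ge0$. Let $\nu_j$ be the number of units in the last $L$ generations of block $j$. Then $(e_j)$ is non-increasing and $(\nu_j)$ is non-decreasing.

Enumerate $\mathcal X$, and let $z(x)\in[0,1)$ be the total mass of the questions preceding $x$. Put $y_0=0$ and $y_j=y_{j-1}+e_j/4$. Define

$$P_j=\big\{x:\ z(x)\in[y_{j-1},y_j)\bmod1,\ \ D(x)\le\chi(e_j)\big\}.$$

In each generation $s$ of block $j$, deploy $g_s=0$ on $P_j$ and $g_s=\hat h_s$ elsewhere.

Suppose that $\varepsilon_s<1$, so that $e_j\le\varepsilon_s<1$. The intervals $[z(x),z(x)+D(x))$ for $x\in P_j$ are disjoint and lie in an arc of length $e_j/2$. Hence $D(P_j)\le e_j/2$, and (11) gives $\operatorname{err}(g_s)\le\varepsilon_s/4+e_j/4\le\varepsilon_s$. It remains to establish (11).

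*Coverage.* Fix $t$ with $\varepsilon_t<\varepsilon_{t-1}$. Let

$$\Omega=\Lambda(\varepsilon_t)/\varepsilon_t,\qquad J=\lfloor(t-1)/(2L)\rfloor,\qquad A=\{x:D(x)\le\chi(\varepsilon_{t-1})\}.$$

Call a position in the evidence stream *usable for $x$* if it belongs to generation $0$, or to the last $L$ generations of a block $j\le J$ with $x\in P_j$. This is a deterministic property. Inequality (5) holds for $x$ at every such position. The number of these positions is

$$\omega(x)=n_0+\sum_{j\le J:\ x\in P_j}\nu_j .$$

Let $x\in A$ and $j\le J$. Since $e_j\ge\varepsilon_{t-1}$, the mass condition in the definition of $P_j$ holds. Thus $x\in P_j$ exactly when $z(x)+i\in[y_{j-1},y_j)$ for some integer $i\ge0$. For each $j$ there is at most one such $i$.

Put $\varphi_j=\min\{1,\nu_j/\Omega\}$, and let $\varphi$ be the step function on $[0,y_J)$ that equals $\varphi_j$ on $[y_{j-1},y_j)$. It is non-decreasing and takes values in $[0,1]$. For each $i\ge0$ with $z(x)+i<y_J$, the value $\varphi(z(x)+i)$ is at least the integral of $\varphi$ over $[\max\{0,z(x)+i-1\},\,z(x)+i]$. These intervals cover $[0,y_J)$ except for a piece of length at most $1$. Therefore

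$$\frac{\omega(x)-n_0}\Omega\ge\int_0^{y_J}\varphi-1=\frac14\sum_{j=1}^Je_j\varphi_j-1.\tag{12}$$

We compare this sum with (4). For $s$ in block $j$, we have $\varepsilon_s\le e_{j-1}$ and $Ln_s\le\nu_{j+1}$. The generations $1\le s<t$ lie in blocks $1,\dots,J+1$. Hence

$$\sum_{s=1}^{t-1}\varepsilon_s\min\Big\{\frac1L,\frac{n_s}\Omega\Big\}\le2\sum_{j=0}^Je_j\varphi_{j+2}\le2\sum_{j=1}^Je_j\varphi_j+6 .$$

The last step uses $e_0\varphi_2\le1$ and the telescoping bound $\sum_{j=1}^J(\varphi_{j+2}-\varphi_j)\le2$. Together with (12), this shows that for all $x\in A$,

$$\omega(x)\ge M:=\Omega\Big(\frac18F_t(\Lambda(\varepsilon_t))-2\Big).$$

*Retraining.* Give a unit $(X,Y)$ the score $Z=MY/\omega(X)$ if $X\in A$ and its position is usable for $X$. Give it the score $0$ otherwise. By (5), the two sum conditions of Lemma 1 hold with $\beta=a$. If $C$ is large enough, so does the condition on $M$ for accuracy $\varepsilon_t/4$.

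Let $\hat h_t$ equal the resulting maximizer on $A$, and let it equal $\hat h_{t-1}$ outside $A$. Each question outside $A$ has mass greater than $\chi(\varepsilon_{t-1})\ge\operatorname{err}(\hat h_{t-1})$, so $\hat h_{t-1}$ answers it correctly. Hence $\operatorname{err}(\hat h_t)\le\varepsilon_t/4$, which proves (11).

**Part (c).** Let $\kappa=2C/c$ and $\varepsilon'_t=\min\{1,\kappa\varepsilon_t\Lambda(\varepsilon_t)/k\}$. On $(0,1/4]$, the function $\varepsilon\Lambda(\varepsilon)$ is increasing and $\Lambda(\varepsilon)\ge d\ge k$. Since $\kappa\varepsilon_1\le1$, the new curve is non-increasing and satisfies $\varepsilon'_s\ge\kappa\varepsilon_s$.

If $\varepsilon'_t<1$, then also $\varepsilon'_t/\Lambda(\varepsilon'_t)\ge\kappa\varepsilon_t/k$, because $\Lambda$ is decreasing. The quantity in part (b), computed for the new curve, is therefore at least $\kappa F_t(k)\ge C$. □

### B.5 Proofs of Corollaries 1 and 2

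**Corollary 1.** We use Theorem 2 with $k=1$.

For item 1, suppose that the curve is summable, or that $L=\infty$ and the curve tends to zero. Choose $\tau$ such that $\varepsilon_\tau+L^{-1}\sum_{\tau\le s<t}\varepsilon_s\le c/2$ for all $t$. With $\tau$ fixed, the other terms of (3) tend to zero as $t\to\infty$. Thus (3) fails.

For item 2, there is $t_0$ such that each $t\ge t_0$ has a largest index $\sigma(t)\ge1$ with $\sum_{\sigma(t)\le s<t}\varepsilon_s\ge CL$. Divergence of the series implies $\sigma(t)\to\infty$. Choose a scale path such that

- $n_0\ge C\Lambda(\varepsilon_t)/\varepsilon_t$ for all $t<t_0$, and
- $n_s\ge\Lambda(\varepsilon_t)/\varepsilon_t$ whenever $t\ge t_0$ and $\sigma(t)\le s$.

Each $n_s$ is subject to finitely many constraints, so such a path exists. It gives $F_t(\Lambda(\varepsilon_t))\ge C$ for all $t$, and Theorem 3(b) applies.

For item 3, suppose that an achievable curve is $O(t^{-\alpha})$. Item 1 excludes $\alpha>1$. If $(1+\rho)/2<\alpha\le1$, take $\tau=t$ in (3). The left side is then $O(t^{-\alpha}+t^{1+\rho-2\alpha}\log t)$, which tends to zero, a contradiction.

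Conversely, let $0<\alpha<\min\{1,(1+\rho)/2\}$, and let $\varepsilon_t=\min\{1,(t_0/t)^\alpha\}$ with $t_0\ge2$. Use $\varepsilon_s\ge t^{-\alpha}$ for $s\le t$, and keep only the terms $t/2\le s<t$ in (4). For large $t$ this gives

$$F_t(\Lambda(\varepsilon_t))\ge c'\min\{t^{1-\alpha},\ t^{1+\rho-2\alpha}/\log t\},$$

where $c'>0$ and the range of $t$ do not depend on $t_0$. Choose $t_0$ so large that this bound holds and is at least $C$ for all $t>t_0$. Theorem 3(b) applies. □

**Corollary 2.** Item 1 follows from Theorem 3(b), using only the first term of (4).

For item 2, take $\tau=1$ in (3). For $t\le cL/(4\varepsilon_{\rm low})$,

$$\frac{n_{\rm low}\varepsilon_t}k\ge c-\frac{t\,\varepsilon_{\rm low}}L-2\varepsilon_{\rm low}\ge\frac c2 .$$

For item 3, put $t_1=\lceil CL/\varepsilon_{\rm low}\rceil$. For $t\le t_1$, the first term of $F_t(\Lambda(\varepsilon_t))$ is at least $C$. For $t>t_1$, each generation $s\le t_1$ contributes $\varepsilon_{\rm low}/L$, so the sum is at least $C$. Theorem 3(b) applies. □

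### B.6 Proof of Theorem 4

For $\hat h\in\mathcal H$ and $r>0$, let $E(\hat h,r)$ be the union of the sets $\{h\ne\hat h\}$ over all $h\in\mathcal H$ with $D(h\ne\hat h)\le r$. We need the bound

$$D(E(\hat h,r))\le\mathfrak sr\tag{13}$$

of Hanneke & Yang (2015), and we include its short proof. Take a finite subset of $E(\hat h,r)$, and a minimal subfamily of the sets $\{h\ne\hat h\}$ that covers it. Each member of the subfamily contains a point that lies in no other member. These points form a 1-fold star with rule $\hat h$, so there are at most $\mathfrak s$ members. The finite subset thus has mass at most $\mathfrak sr$. Since $\mathcal X$ is countable, (13) follows.

The learner maintains decreasing sets $\mathcal X=R_0\supseteq R_1\supseteq\cdots$ of undecided questions. A question receives a permanent label $\ell(x)$ when it leaves these sets. The deployed model $g_t$ equals $0$ on $R_t$ and $\ell$ elsewhere. A unit of generation $s$ has score $Z=Y$ if $X\in R_s$, and $Z=\ell(X)$ otherwise.

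When the target drops at time $t$, the learner computes the maximizer $\hat h$ of Lemma 1 from all $M=N_{t-1}$ earlier units, with $A=\mathcal X$, $\beta=a$, and accuracy $r=\varepsilon_t/\mathfrak s$. It sets

$$R_t=R_{t-1}\cap E(\hat h,r)$$

and labels the removed questions by $\hat h$. At other times $R_t=R_{t-1}$.

For the analysis, define $Z^*$ like $Z$, with $h^\dagger(X)$ in place of $\ell(X)$. All of $g_1,\dots,g_s$ vanish on $R_s$. By (5), the scores $Z^*$ therefore satisfy the hypotheses of Lemma 1. Work on the event that its conclusion holds for $Z^*$ at every retraining time.

Suppose that all labels assigned so far are correct. Then $Z=Z^*$, so $D(\hat h\ne h^\dagger)\le r$. It follows that $\{\hat h\ne h^\dagger\}\subseteq E(\hat h,r)$, and the new labels are correct too. By induction and (13), $\operatorname{err}(g_t)=D(R_t)/2\le\varepsilon_t$ for all $t$.

In particular, if $\mathfrak s<\infty$, the curve $2^{-t}$ is achievable on a sufficiently fast scale path. If $\mathfrak s=\infty$ and $\mu<\mu_c$, Corollary 1 excludes every summable curve. □

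### B.7 Proof of Proposition 1

Group the generations into pairs $(2j-1,2j)$, and put $e_j=\varepsilon_{2j}$. The learner maintains a classifier $\hat h_j$ whose error is at most $e_j/2$ whenever $e_j<1$. If $e_1<1$, it obtains $\hat h_1$ from generation $0$ by Lemma 1. Otherwise $\hat h_1$ is arbitrary.

In pair $j$, put $\xi=e_{j+1}$. Deploy first $\hat h_j$ and then $(1-\xi)\hat h_j$. If $e_j<1$, both models have error at most $e_j/2+\xi/2\le e_j$.

By (1), the mean answers to $x$ in the two generations are

$$m(x)+w(x)\hat h_j(x)\qquad\text{and}\qquad m(x)+(1-\xi)w(x)\hat h_j(x),$$

where $w(x)=(1-\mu)u(x)$ and $m(x)=h^\dagger(x)[\mu+(1-\mu)(1-u(x))\gamma]$.

Take $n=n_{2j-1}$ units from each generation. Score those of the first by $-(1-\xi)Y$ and those of the second by $Y$. At each $x$, the conditional means of the scores sum to $n\xi m(x)$, and $h^\dagger(x)m(x)\ge a$. The two sum conditions of Lemma 1 thus hold with $A=\mathcal X$, $M=2n$, and $\beta=a\xi/2$.

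If $e_{j+1}<e_j$, the hypothesis at $t=2j+2$ gives $n\xi^3\ge C\Lambda(\xi)$. For large $C$, Lemma 1 then yields $\hat h_{j+1}$ with error at most $\xi/2$. Otherwise keep $\hat h_{j+1}=\hat h_j$. □
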